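# Quadratic masking and its application to the memory–evaluation tradeoff in derivative-free optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace methods for derivative-free optimization scale well because they keep $p\ll n$ directions in place of a full quadratic model. This paper studies what that saving costs in function evaluations. For objectives with Lipschitz Hessian, we prove that every randomized method with $M$ bits of memory needs $\Omega\big(n^3\epsilon^{-3/2}/(M\log^9 n)\big)$ exact function values to find an $\epsilon$-stationary point, over a wide range of $M$ and $\epsilon$. A method that keeps $p$ directions therefore pays $\widetilde\Omega(n^2/p)$ evaluations for the progress of one Newton-type step. For constant $p$, this is the cost of a determined quadratic model in the full space. In exact arithmetic, the order is attained for constant $p$ on the whole class, and for every $p$ on a subclass that contains the hard instances. The proof rests on a masking theorem: after a suitable random matrix is added to a symmetric matrix, nearly $n^2$ adaptive exact measurements of the sum reveal only about $n$ bits about the original.

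## 1 Introduction

In derivative-free optimization (DFO), the main cost is usually the number of function evaluations. Model-based methods spend these evaluations on interpolation. A determined quadratic model in $\mathbb R^n$ takes $(n+1)(n+2)/2$ values to build and as many numbers to store, and both requirements are prohibitive for large $n$.

One remedy is to reuse the model. Suppose the Hessian is $L$-Lipschitz and the initial optimality gap is at most $\Delta$. Second-order methods reach $\|\nabla f\|\le\epsilon$ in $\mathcal O(T)$ steps, where
$$T=\Delta\sqrt L\,\epsilon^{-3/2}.$$
Building a new model at each step costs about $n^2T$ values [4]. Doikov and Grapiglia [9] reduce the leading term to $n^{3/2}T$ by keeping a Hessian for many steps. Adil et al. [1] need only $\widetilde{\mathcal O}(n+n^{1/3}T)$ gradients, which corresponds to a leading term $n^{4/3}T$ at $n$ values per gradient. These methods store an $n\times n$ matrix.

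A second remedy is to work in subspaces [5, 6, 7]. The QARSTA method of Chen, Hare, and Wiebe [7] builds $Q$-fully quadratic models in $p$ dimensions and carries directions between iterations to save evaluations. It stores $\mathcal O(np)$ numbers. In their experiments, however, quadratic models generally used more evaluations than linear ones. This raises a question about the whole approach: how many evaluations can $p$ retained directions save, if they are used in the best possible way?

Published lower bounds do not answer this question. Dorn et al. [10] prove exact-value bounds for convex quadratics, which cannot exceed $n^2$. Xia and Yuan [18] treat nonconvex functions by hiding one direction per stage. Wu et al. [17] show that $n^{1/3}T$ gradients are necessary. None of these works restricts memory. Marsden et al. [14] and Menart, Nikolov, and Shamir [15] do restrict memory, but count subgradients of nonsmooth convex functions.

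This paper proves that a method with $M$ bits of memory needs
$$\Omega\left(\frac{n^3\,T}{M\log^9n}\right) \tag{1}$$
evaluations (Theorem 2). The method may be randomized and may sample anywhere. For $M=\widetilde{\mathcal O}(np)$, the bound is $\widetilde\Omega(n^2T/p)$. Thus $p$ directions save at most a factor of about $p$ over building a full quadratic model at every step. The same instances can be solved with $\mathcal O(n^2+nT)$ values by storing one full model.

The order $n^2T/p$ is attained with $\mathcal O(np)$ stored numbers, for every $p$ on a class containing the hard instances and for $p=1$ on the whole class (Theorem 3). There are two qualifications. First, these upper bounds count real numbers in exact arithmetic, whereas (1) counts bits. Second, the hard Hessians have norm up to $n^{\mathcal O(\log n)}\sqrt{L\epsilon}$.

The proof uses several earlier ideas. Cutting a run into batches and taking a union bound over memory states goes back to Borodin and Cook [2], and [14] forces a method to produce vectors near a fixed kernel repeatedly. The law of a Wishart matrix after adaptive products is used in [3]. Hidden chains are standard in lower bounds, and a hierarchy of completion registers appears in [17]. The main new tool is the masking theorem (Theorem 1).

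Section 2 proves the masking theorem, and Section 3 constructs the objective. Section 4 gives the lower bound, Section 5 gives the upper bounds, and Section 6 concludes.

### 1.1 Notation and background definitions

We write $\|\cdot\|$ for the Euclidean and induced norms, and $\log$ for the natural logarithm. The space $\mathbb S^m$ of symmetric matrices carries the Frobenius inner product and norm $\|\cdot\|_F$. The letters $c,C$ denote positive absolute constants, and dimensions are assumed to exceed an absolute constant. Tildes hide powers of logarithms.

A *Gaussian* element of $\mathbb R^{r\times m}$ or $\mathbb S^m$ has independent standard normal coordinates in an orthonormal basis. If $\xi$ is uniform on the unit sphere of $\mathbb R^b$, the standard spherical cap bound gives, for every fixed $z$,
$$\mathbb P\big[\|z-\xi\|\le 1/2\big]\le e^{-3b/8}. \tag{2}$$

**Definition 1 (Function classes).** The class $\mathcal F$ consists of the functions $f\in\mathcal C^2(\mathbb R^n)$ with $L$-Lipschitz Hessian and $f(0)-\inf f\le\Delta$. Let $\omega=\sqrt{L\epsilon}$. The subclass $\mathcal Q$ consists of those $f\in\mathcal F$ with $\|\nabla^2f(x)-\nabla^2f(x')\|\le\omega$ for all $x,x'$.

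**Definition 2 (Line query).** A line query at $(x,v)$ returns the exact numbers $f(x)$, $\nabla f(x)^\top v$, and $v^\top\nabla^2f(x)v$.

Any lower bound for line queries also holds for function evaluations.

**Definition 3 ($M$-bit method).** An $M$-bit method makes its queries in batches of $N_0=\lfloor n^2/(16\log^7n)\rfloor$, the last of which may be shorter. Each query is an arbitrary measurable function of a random seed, the batch number, the $M$-bit state left by the previous batch, and the earlier answers in the current batch. At the end of a batch, the method uses the same data to write a new state or to output a point.

Memory is unlimited inside a batch. A method that never holds more than $M$ bits between evaluations is a special case.

## 2 Quadratic masking

This section concerns matrices in $\mathbb S^m$. We set
$$\ell=\lceil\log_2m\rceil,\quad r=8\left\lfloor\frac{10^{-6}m}{8\ell+8}\right\rfloor,\quad \nu=m^{-2},\quad \Lambda=m^{6\ell+13},\quad N=\left\lfloor\frac{m^2}{\log^7m}\right\rfloor,$$
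and fix $\lambda$ with $2m\log m\le\lambda\le m^2/\log^5m$. A Gaussian matrix in $\mathbb R^{r\times m}$ or $\mathbb S^m$ is *regular* if its norm is at most $3\sqrt m$. This fails with probability at most $e^{-cm}$.

### 2.1 Strategies and responders

**Definition 4.** A *measurement strategy* for $H\in\mathbb S^m$ chooses matrices $B_t\in\mathbb S^m$ and receives $\langle B_t,H\rangle$. A *product strategy* chooses vectors $v_t$ and receives $Hv_t$. Each choice is a measurable function of the earlier answers. The list $y$ of answers is the *transcript*.

A *responder* $\mathcal R$ is a randomized procedure that sees the queries and answers in place of $H$. It may be allowed some products with another matrix $A$, and it aborts if it would exceed this allowance. It is *blind* if it uses no products. For a measurable set $\mathcal T$, we write $\mathbb P_{\mathcal R}[\mathcal T]$ for the probability that $\mathcal R$ does not abort and produces a transcript in $\mathcal T$.

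By Gram–Schmidt orthogonalization and padding, we may assume that the queries are orthonormal and that their number is fixed. The responders below do not depend on the strategy or on $\mathcal T$, and they depend on $A$ only through their products.

**Lemma 1.** *Let $H=H_0+\nu E$, where $H_0$ is fixed and $E\in\mathbb S^m$ is Gaussian. Let $\mathcal R$ answer $N'$ orthonormal measurements with independent uniform numbers in $[-b,b]$. Then*
$$\mathbb P\big[y\in\mathcal T,\ \|H\|_F\le b\big]\le(b/\nu)^{N'}\,\mathbb P_{\mathcal R}[\mathcal T].$$

*Proof.* Given the earlier answers, each answer is normal with variance $\nu^2$, so its density is at most $1/(2\nu)$. If $\|H\|_F\le b$, all answers lie in $[-b,b]$. ∎

### 2.2 Halving the number of products

The next lemma shows that one Wishart matrix absorbs half of the products.

**Lemma 2.** *Let $q\le r/2$ and $H=G^\top G+m^{-6}A$, where $G\in\mathbb R^{r\times m}$ is Gaussian. There is a responder $\mathcal R$ using at most $q/2+\lambda/r$ products with $A$ such that, for every fixed $A$ with $\|A\|\le10m$ and every product strategy of length $q$,*
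$$\mathbb P[y\in\mathcal T,\ G\text{ regular}]\le m^{2q}\,\mathbb P_{\mathcal R}[\mathcal T]+e^{-\lambda}.$$

*Proof.* Let $W=G^\top G$ and $\mathcal K_t=\operatorname{span}\{v_1,\dots,v_t\}$, and let $P_t$ project onto $\mathcal K_t^\perp$. By symmetry of $H$, the new information in the $t$-th answer is
$$a_t=v_t^\top Hv_t,\qquad b_t=P_tHv_t.$$
Let $x_t$ minimize $x^\top Wx$ over $v_t+\mathcal K_{t-1}$, and let $\pi_t$ be the minimum. Given the earlier answers,
$$\pi_t\sim\chi^2_{r-t+1},\qquad P_tWx_t\mid\pi_t\sim\mathcal N(0,\pi_tI)\ \text{ on }\mathcal K_t^\perp. \tag{3}$$
To see this, write $Gv_1=\sqrt{\pi_1}\,u$ with $\|u\|=1$. Then $W=(G^\top u)(G^\top u)^\top+G^\top(I-uu^\top)G$. The vector $P_1G^\top u$ is standard normal. The second term is a Wishart matrix on $v_1^\perp$ with $r-1$ degrees of freedom. These two objects and $\pi_1$ are independent, so (3) follows by induction.

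For fixed $A$, the differences $a_t-\pi_t$ and $b_t-P_tWx_t$ are determined by the earlier answers. Hence (3) gives the density of the transcript.

*The responder.* It keeps a subspace $S$, initially $\{0\}$, on which it knows the action of $A$. Let $\Pi$ project onto $S^\perp$. The responder knows $A-\Pi A\Pi$, so it can convert information about $H$ into information about
$$\widetilde W=H-m^{-6}(A-\Pi A\Pi).$$
At step $t$ it does the following.

1. It draws $a_t$ uniformly from $[-10m,10m]$. This determines the quadratic form of $\widetilde W$ on $\mathcal K_t$.
2. While some $v\in\mathcal K_t$ has $\|\Pi v\|=1$ and $v^\top\widetilde Wv<1/m$, it adds $\Pi v$ to $S$, at the cost of one product.
3. It aborts unless $\widetilde W$ is positive definite on $\mathcal K_t$. Otherwise it defines $\tilde x_t,\tilde\pi_t$ from $\widetilde W$ and draws $b_t$ so that $P_t\widetilde W\tilde x_t\sim\mathcal N(0,\tilde\pi_tI)$.

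*Comparison of densities.* Consider a transcript produced by a regular $G$, and ignore the allowance for now. Then $\widetilde W=W+m^{-6}\Pi A\Pi$ and $\|W\|\le9m$, and $W$ is almost surely positive definite on $\mathcal K_q$. After step 2, the matrix $\widetilde W$ is positive definite on $\mathcal K_t$, and $\|\Pi v\|^2\le m\,v^\top\widetilde Wv$ there. With $\eta=10m^{-4}$, we obtain
$$|v^\top(\widetilde W-W)v|\le\eta\,v^\top\widetilde Wv\qquad(v\in\mathcal K_t).$$
Therefore $|\pi_t/\tilde\pi_t-1|\le\eta$, and
$$(x_t-\tilde x_t)^\top W(x_t-\tilde x_t)=\tilde x_t^\top W\tilde x_t-\pi_t\le2\eta\tilde\pi_t.$$
It follows that
$$\|Wx_t-\widetilde W\tilde x_t\|\le\sqrt{18m\eta\tilde\pi_t}+10m^{-5}\sqrt{m\tilde\pi_t}\le Cm^{-3/2}\sqrt{\tilde\pi_t}.$$
The standardized vector $P_tWx_t/\sqrt{\pi_t}$ has norm at most $3\sqrt m$. It differs from $P_t\widetilde W\tilde x_t/\sqrt{\tilde\pi_t}$ by $\mathcal O(m^{-3/2})$. The ratio of the two conditional densities of $b_t$ is thus $1+\mathcal O(1/m)$.

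Also $|a_t|\le10m$, and the $\chi^2$ density in (3) is at most $1/2$. Each step therefore contributes a ratio of at most $20m\le m^2$.

*The number of products.* Suppose $k$ vectors $v$ are selected in step 2. They form a basis of $S\subseteq\mathcal K_q$ with Gram determinant $1$, and each has $v^\top Wv\le2/m$. The determinant inequalities of Hadamard and Fischer give
$$\prod_{t=1}^q\pi_t=\det(W|_{\mathcal K_q})\le(2/m)^k(9m)^{q-k}\le m^{-k}(9m)^q.$$
For an integer $j<s/2$, we have $\mathbb E[(\chi_s^2)^{-j}]\le(s-2j)^{-j}$. Applying this conditionally with $j=r/8$ and using Markov's inequality,
$$\mathbb P[k>q/2+\lambda/r,\ G\text{ regular}]\le\Big((36m/r)^q\,m^{-q/2-\lambda/r}\Big)^{r/8}\le m^{-\lambda/8}\le e^{-\lambda}.$$
Outside this event the allowance is respected, and the density comparison proves the lemma. ∎

### 2.3 From measurements to products

Scalar measurements can be spread over all directions, so they need not resemble products. We first prove an online, approximate form of Flanders' observation [12] that a linear space of low-rank matrices has a large common zero block.

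**Lemma 3.** *Let $\mathcal E\subset\mathbb S^m$ be compact and convex, and let $\delta=\max_{B\in\mathcal E}\det(I+400m^4B^2)$. Start from $S=\{0\}$, and let $\Pi$ project onto $S^\perp$. Repeatedly choose $B\in\mathcal E$ with $\|\Pi B\Pi\|>1$, and add to $S$ an eigenvector of $\Pi B\Pi$ whose eigenvalue has largest modulus. However the choices are made, there are at most $8\log\delta$ steps.*

*Proof.* Let $\theta=1/(20m^2)$, let $B_0$ attain $\delta$, and set $J=I+B_0^2/\theta^2$. We first show that
$$|x^\top Bx|\le\tfrac14\,x^\top Jx\qquad(B\in\mathcal E,\ x\in\mathbb R^m). \tag{4}$$
For $t\in[0,1]$, consider the complex matrix $P(t)=I+\mathrm i\big((1-t)B_0+tB\big)/\theta$. We have $|\det P(t)|\le|\det P(0)|=\sqrt\delta$ and $\|P(t)^{-1}\|\le1$. Hence $\|\operatorname{adj}P(t)\|\le\sqrt\delta$.

The determinant and the adjugate are polynomials in $t$ of degree at most $m$. By the Markov brothers' inequality, their derivatives at $0$ have norm at most $2m^2\sqrt\delta$. Since
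$$(\operatorname{adj}P)'=(\det P)'P^{-1}-(\det P)\,P^{-1}P'P^{-1},$$
we get $\|P^{-1}P'P^{-1}\|\le4m^2$ at $t=0$. Moreover, $\|P(0)x\|^2=\|P(0)^*x\|^2=x^\top Jx$. Thus $|x^\top(B-B_0)x|\le4m^2\theta\,x^\top Jx$. Adding $|x^\top B_0x|\le\theta\,x^\top Jx$ proves (4).

Let $J_S\succeq I$ be the compression of $J$ to $S^\perp$. Suppose a step adds the unit eigenvector $w$, with eigenvalue of modulus $\beta>1$. This multiplies $\det J_S$ by $w^\top J_S^{-1}w$. Put $x=J_S^{-1}w$. Then $\|x\|\le1$, and (4) gives $|x^\top Bx|\le1/4$. Consequently,
$$\tfrac34\beta\le|w^\top Bw-x^\top Bx|\le2\beta\|w-x\|.$$
Therefore $1-w^\top J_S^{-1}w\ge\|w-x\|^2\ge9/64$, so each step lowers $\log\det J_S$ by at least $1/8$. This quantity starts at $\log\delta$ and remains nonnegative. ∎

**Lemma 4.** *Let $G,\Gamma\in\mathbb R^{r\times m}$ and $E\in\mathbb S^m$ be independent and Gaussian, and let*
$$H=\Lambda^2G^\top G+\Lambda\nu(G^\top\Gamma+\Gamma^\top G)+\nu E+A.$$
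*There is a responder $\mathcal R$ using at most $r/2$ products with $A$ such that, for every fixed $A$ with $\|A\|\le m^{6\ell+2}$ and every measurement strategy of length $N$,*
$$\mathbb P[y\in\mathcal T,\ G,\Gamma,E\text{ regular}]\le e\,\mathbb P_{\mathcal R}[\mathcal T]+e^{-\lambda}.$$

*Proof.* Given $G$, the number $\langle B,H\rangle$ is normal with variance $\nu^2\|B\|_G^2$, where
$$\|B\|_G^2=4\Lambda^2\|GB\|_F^2+\|B\|_F^2.$$
Let $\mathcal B_t=\operatorname{span}\{B_1,\dots,B_t\}$ and $\mathcal E_t=\{B\in\mathcal B_t:\|B\|_G\le\Lambda/m^4\}$.

*The responder.* It draws its own $G$. On receiving $B_t$, it enlarges $S$ as in Lemma 3 until $\|\Pi B\Pi\|\le1$ on $\mathcal E_t$, using one product per new vector. Let $\Pi_t$ be the resulting projection. It draws $y_t$ from the conditional normal law given $G,y_1,\dots,y_{t-1}$, with $A$ replaced by the known matrix $A-\Pi_tA\Pi_t$.

*Comparison of densities.* For fixed $G,B_1,\dots,B_t$, and with $A'$ in place of $A$, the first $t$ measurements have density
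$$p_t(A')\propto\exp\Big(-\tfrac12\big[H-\Lambda^2G^\top G-A'\big]_t^2\Big),\qquad [D]_t=\sup_{0\ne B\in\mathcal B_t}\frac{\langle B,D\rangle}{\nu\|B\|_G}.$$
The normalizing constant does not depend on $A'$. The conditional density of $y_t$ is $p_t(A')/p_{t-1}(A')$, also for adaptive queries.

Suppose $G,\Gamma,E$ are regular. By Cauchy–Schwarz,
$$[H-\Lambda^2G^\top G-A]_t\le\big(\|\Gamma\|_F^2+\|E\|_F^2\big)^{1/2}\le5m.$$
By the choice of $\Pi_t$,
$$[\Pi_tA\Pi_t]_t\le\frac{m\|A\|}{\nu\Lambda/m^4}\le m^{-4}.$$
Both bounds also hold for $[\,\cdot\,]_{t-1}$. Replacing $A$ by $A-\Pi_tA\Pi_t$ therefore changes each of $\log p_t$ and $\log p_{t-1}$ by at most $6m^{-3}$. Over $N\le m^2$ steps, the density ratio is at most $e$.

*The number of products.* Let $\rho=\lceil(5N\log\Lambda+\lambda)/r\rceil$, so $\rho=\mathcal O(m/\log^4m)$. Call $(G,y)$ *bad* if $G$ is regular and some $B\in\mathcal E_N$ has $\rho$ eigenvalues of modulus above $m^{-3}$.

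First fix $y$, and hence $\mathcal B_N$, independently of $G$. The Frobenius ball of radius $\Lambda/m^4$ in $\mathcal B_N$ has an $m^{-5}$-net of size at most $\Lambda^{2N}$. Every $B\in\mathcal E_N$ lies in this ball and satisfies $\|GB\|_F\le m^{-4}/2$.

If $(G,y)$ is bad, some net point $\widehat B$ has $\rho$ eigenvalues of modulus at least $m^{-3}/2$ and satisfies $\|G\widehat B\|_F\le m^{-4}$. The matrix $V$ of corresponding orthonormal eigenvectors then has $\|GV\|_F\le2/m$. The $r\rho$ entries of $GV$ are independent standard normal variables. So for fixed $y$, badness has probability at most $\Lambda^{2N}e^{-r\rho}$.

For the true transcript, condition on $G,\Gamma$ and apply Lemma 1 with $b=m^2\Lambda^2$, noting that $b/\nu\le\Lambda^3$. After averaging over $G,\Gamma$, the probability of being regular and bad is at most $\Lambda^{5N}e^{-r\rho}\le e^{-\lambda}$.

If $G$ is regular and $(G,y)$ is not bad, every $B\in\mathcal E_N$ satisfies
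$$\log\det(I+400m^4B^2)\le400/m+2\rho\log\Lambda.$$
Since $\mathcal E_t\subseteq\mathcal E_N$, Lemma 3 bounds the total number of products by $\mathcal O(m/\log^2m)\le r/2$. ∎

### 2.4 The mask

**Definition 5.** Let $G_0,\dots,G_\ell,\Gamma\in\mathbb R^{r\times m}$ and $E,E'\in\mathbb S^m$ be independent and Gaussian. The *mask* is
$$Y=\Lambda^2G_0^\top G_0+\Lambda\nu(G_0^\top\Gamma+\Gamma^\top G_0)+\sum_{i=1}^{\ell}m^{6(\ell+1-i)}G_i^\top G_i+\nu(E+E').$$
It is *regular* if all these Gaussian matrices are regular.

Let $K$ be obtained by stacking $\Lambda G_0+\nu\Gamma$ and the matrices $m^{3(\ell+1-i)}G_i$. Then $K$ has at most $10^{-6}m$ rows, and the law of $\ker K$ is rotation invariant. A regular mask satisfies
$$\|Y-K^\top K\|\le1/m,\qquad\|Y\|\le m^{C\log m}. \tag{5}$$

**Theorem 1.** *There is a blind responder $\mathcal R$ such that, for every fixed $A\in\mathbb S^m$ with $\|A\|\le m$, every strategy making $N$ measurements of $Y+A$, and every $\mathcal T$,*
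$$\mathbb P[y\in\mathcal T,\ Y\text{ regular}]\le e^{C\lambda\log^2m}\,\mathbb P_{\mathcal R}[\mathcal T]+e^{-\lambda/2}.$$

*Proof.* Set $A_{\ell+1}=A+\nu E'$ and $A_i=G_i^\top G_i+m^{-6}A_{i+1}$. If the Gaussian matrices in $A_i$ are regular, then $\|A_i\|\le10m$. The matrix $Y+A$ has the form in Lemma 4, with inner matrix $m^{6\ell}A_1$.

Condition on this inner matrix and apply Lemma 4. Once the responder's randomness is fixed, the strategy and the responder together form a product strategy for $A_1$ of length $q_1=r/2$. Apply Lemma 2 to it, and continue through $A_2,\dots,A_\ell$ with
$$q_{i+1}=\lfloor q_i/2+\lambda/r\rfloor.$$
Then $q_i\le r/2$ for all $i$, and $q_{\ell+1}\le1+2\lambda/r$.

The accumulated factor is at most $e\,m^{\ell r}\le e^{\lambda/4}$. The accumulated additive error is at most $(\ell+1)e^{\lambda/4}e^{-\lambda}\le e^{-\lambda/2}$.

The remaining products amount to at most $mq_{\ell+1}$ measurements of $A+\nu E'$. Lemma 1 with $b=m^2$ replaces them by blind answers. This costs a factor $m^{4mq_{\ell+1}}\le e^{C\lambda\log^2m}$. ∎

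## 3 The objective function

The objective has a long sequence of stages. To pass a stage, a method must sample near a column of a fixed random matrix $Z$. That matrix appears in the Hessian, where it is masked.

### 3.1 Construction

Let $d=\lfloor n/4\rfloor$ and $m=2d$. Let $Z=[c_1\cdots c_d]$ have independent columns, uniform on the unit sphere of $\mathbb R^d$. Write the first $m$ coordinates of $x\in\mathbb R^n$ as $w=(w',w'')\in\mathbb R^d\times\mathbb R^d$, and define $A\in\mathbb S^m$ by
$$w^\top Aw=\|w''-Zw'\|^2.$$
Let $Y$ be an independent mask. Let $e_i$ be the $i$-th coordinate vector of $\mathbb R^d$, and let $w_i^*$ be the projection of $(e_i,c_i)\in\ker A$ onto $\ker A\cap\ker K$.

Call $(Z,Y)$ *good* if $Y$ is regular, $\|Z\|\le3$, and $\|w_i^*-(e_i,c_i)\|\le0.01$ for all $i$. This has probability $1-o(1)$. For the last condition, $\ker A\cap\ker K$ is a uniformly random subspace of $\ker A$ of relative codimension at most $2\cdot10^{-6}$. Each squared distance has mean at most $4\cdot10^{-6}$, and concentration on the sphere applies.

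Take a complete binary tree of height $h$, with $2^h\le\exp(n^{1/3})$. Assign the columns $c_1,\dots,c_d$ cyclically to its leaves, from left to right.

Among the remaining coordinates, reserve $2h+1$ blocks of dimension $b=\lfloor n/(4h+2)\rfloor$. The root uses one block. At each other height, all left children share one block and all right children share another. Let $z_v$ be the block used by node $v$. Give each node an independent *key* $\xi_v$, uniform on the unit sphere of $\mathbb R^b$. For $v$ of height $j$, set
$$R_j=(3/2)^j,\qquad g_j=(5/3)^j,\qquad t_v=\|z_v/R_j-\xi_v\|.$$

Fix smooth monotone functions on $[0,\infty)$ as follows.

- $\alpha=0$ on $[0,1/4]$, and $\alpha=1$ on $[1/2,\infty)$.
- $\beta=1$ on $[0,1/8]$, and $\beta=0$ on $[1/4,\infty)$.
- $\gamma(0)=0$ and $\gamma'=1-\alpha-\beta$.
- $\psi=0$ on $[0,1/48]$, $\psi'=1$ on $[1/24,5]$, and $\psi$ equals a constant at most $6$ on $[6,\infty)$.
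- $\zeta=0$ on $[0,2]$, and $\zeta'=2$ on $[4,\infty)$.

The function $\Psi_v=g_j\psi(t_v)$ pulls $z_v$ towards $R_j\xi_v$. For a leaf $v$ with column $c_i$, define
$$F_v=\psi(\|w'-e_i\|)+\Psi_v+\alpha(\|w''-c_i\|)(6-\Psi_v).$$
For a node $u$ of height $j$, and functions $F\ge0$ and $0\le\widehat F\le\widehat D$, define
$$[F,\widehat F]_u=\alpha(t_u)F+\beta(t_u)\widehat F+(1-\beta(t_u))\widehat D+g_j\gamma(t_u).$$
For a node $v$ of height $j\ge1$ with children $v0,v1$, define
$$F_v=\big[F_{v0},\,[F_{v1},\Psi_v]_{v1}\big]_{v0}.$$
Here $D_0=12$ and $D_j=2D_{j-1}+8g_j$. We use $\widehat D=6g_j$ in the inner bracket and $\widehat D=D_{j-1}+7g_j$ in the outer one. By induction, $0\le F_v\le D_j\le C2^j$.

Finally, let $\Phi=\zeta(\|w'\|)+\sum g_j\zeta(\|z\|/R_j)$, where the sum runs over the blocks $z$ and $j$ is the height of the block. The objective is
$$f(x)=\tfrac12\,w^\top(Y+A+I/m)\,w+\varphi(x),\qquad\varphi=F_{\mathrm{root}}+\Phi. \tag{6}$$

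### 3.2 Smoothness and stationary points

**Lemma 5.** *There is an absolute constant $C_0\ge1$ such that the second and third derivatives of $\varphi$ have norm at most $C_0$. If $(Z,Y)$ is good, then $f\ge0$ and $f(0)\le C_02^h$.*

*Proof.* The claims about values follow from (5) and $F_{\mathrm{root}}\le D_h$. The second and third derivatives of $\Phi$ are bounded because its terms use disjoint blocks and $g_j\le R_j^2$.

Let $s_j^{(i)}$ be the largest norm of an $i$-th derivative among the functions $F_v$, $\Psi_v$, and the brackets constructed up to height $j$. The $i$-th derivative of $\alpha$, $\beta$, $\gamma$, or $\psi$ composed with $t_v$ is $\mathcal O(R_j^{-i})$. The sets where $\alpha$ and $\beta$ are nonzero are disjoint, so the product rule gives
$$s_j^{(i)}\le s_{j-1}^{(i)}+C\sum_{l<i}R_j^{\,l-i}s_j^{(l)},\qquad i=1,2,3.$$
From $s_j^{(0)}\le C2^j$ we obtain $s_j^{(1)}\le C(4/3)^j$. The increments of $s_j^{(2)}$ are then $\mathcal O((8/9)^j)$, and those of $s_j^{(3)}$ are $\mathcal O((2/3)^j)$. Both series converge. ∎

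**Lemma 6.** *If $(Z,Y)$ is good and $t_{\mathrm{root}}\ge1/8$, then $\|\nabla f(x)\|\ge1/66$.*

*Proof.* Let $\Theta=\frac12\|Kw\|^2+\frac12w^\top Aw+\Phi$. For a node $v$ of height $j$ with $t_v>0$, let $X_v$ be the vector of length $R_j/g_j$ in its block that points along $z_v-R_j\xi_v$. Then $\partial_{X_v}t_v=1/g_j$. For $w\ne w_i^*$, let $U_i=32(w-w_i^*)/\|w-w_i^*\|$.

Call a direction *admissible* if it is a sum of at most one $X_v$ from each block and at most one $U_i$. Each such summand has nonnegative inner product with $\nabla\Theta$, because $w_i^*\in\ker K\cap\ker A$ and $\zeta'$ vanishes on $[0,2]$. Moreover,
$$\partial_{X_v}(\Psi_v+\Theta)\ge1\qquad\text{if }t_v\ge1/8. \tag{7}$$
For $t_v\le5$, this follows from $\psi'=1$. For $t_v>5$, we have $\|z_v\|>4R_j$, and $\Phi$ contributes at least $2\cdot3/5$.

We prove the following claim by induction on height. If $t_v\ge1/8$, there is an admissible $X$ with
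$$\partial_X(F_v+\Theta)\ge1$$
that contains $X_v$ and otherwise uses only $w$ and blocks of smaller height.

**Case I: $v$ is a leaf with column $c_i$.** If $\|w''-c_i\|\le1/4$, take $X=X_v$ and use (7). Otherwise take $X=X_v+U_i$. The derivative along $X_v$ is nonnegative.

Put $a=\|w'-e_i\|$ and $a'=\|w''-Zw'\|$. Then $1/4<\|w''-c_i\|\le a'+3a$, and $\|w-w_i^*\|\le2(a'+3a)$. Every term of $F_v+\Theta$ has nonnegative derivative along $w-w_i^*$, since $w_i^*$ is within $0.01$ of $(e_i,c_i)$. There are two possibilities.

- If $a'\ge3a$, then $a'>1/8$ and $\|w-w_i^*\|\le4a'$. The term containing $A$ contributes $(a')^2$.
- If $a'<3a$, then $a>1/24$ and $\|w-w_i^*\|\le12a$. The term $\psi(a)$ contributes at least $a/2$ when $a\le5$. The term $\zeta(\|w'\|)$ does so when $a>5$.

In both cases the derivative along $U_i$ is at least $1$.

**Case II: $v$ has children.** Consider a bracket $B=[F_u,\widehat F]_u$ in which $\widehat F$ does not depend on $z_u$. Suppose that an admissible $\widehat X$, with no component in that block, satisfies $\partial_{\widehat X}(\widehat F+\Theta)\ge1$. We find a direction for $B$.

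- If $t_u<1/8$, then $B=\widehat F$ locally, and we use $\widehat X$.
- If $1/8\le t_u<1/4$, we use $X=\widehat X+X_u$. Since $\beta'(\widehat F-\widehat D)\ge0$, we have $\partial_XB\ge\beta\,\partial_{\widehat X}\widehat F+1-\beta$.
- If $t_u\ge1/4$, we use the direction $X$ given by induction for $F_u$. Since $\alpha'F_u\ge0$, we have $\partial_XB\ge\alpha\,\partial_XF_u+1-\alpha$.

Each summand of $X$ has nonnegative inner product with $\nabla\Theta$, so $\partial_X(B+\Theta)\ge1$ in all three situations.

Starting from (7), apply this argument to the inner and then the outer bracket of $F_v$. If $X_v$ is absent, add it. This cannot lower the derivative, since $z_v$ enters $F_v$ only through a nonnegative multiple of $\Psi_v$. The claim follows.

Apply the claim at the root. By (5), $f=F_{\mathrm{root}}+\Theta+\frac12w^\top\widetilde Ew$ with $0\preceq\widetilde E\preceq2I/m$. The last term has derivative at least $-C/m$ along $U_i$. Hence $\partial_Xf\ge1/2$. Finally, $\|X\|^2\le32^2+2\sum_{j\ge0}(0.81)^j<33^2$. ∎

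## 4 Complexity analysis

A point *hits* node $v$ if $t_v\le1/2$. It *reaches* column $c_i$ if $\|w''-c_i\|\le1/2$. We treat a method's output as an additional, unanswered query in its last batch.

The first lemma shows that the stages must be passed in order. It does not use the memory restriction.

**Lemma 7.** *Fix $Z$, $Y$, and a deterministic method making at most $n^22^h$ queries. With probability $1-o(1)$ over the keys, the following holds. If a query hits the root, then there are times $\tau_1<\dots<\tau_{2^h}$ such that query $\tau_i$ reaches the column of the $i$-th leaf.*

*Proof.* Number the nodes in post-order: left subtree, right subtree, then the node itself.

Suppose $x$ hits no node numbered $v$ or higher. For each such node $u$, the bracket $[F_u,\widehat F]_u$ equals $F_u$ plus a fixed constant near $x$. Apply this along the path from the root to $v$. The resulting local formula for $\varphi$ contains only keys numbered at most $v$. If $v$ is a leaf whose column is not reached, the formula does not contain $\xi_v$ either.

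Consider a modified oracle that releases the keys in order. Suppose it has released $v$ keys when a query arrives. It releases key $v+1$ if both of the following hold.

- Either $v=0$, or the query hits $v$.
- Either $v+1$ is not a leaf, or the query reaches its column.

It then answers by the local formula above, which uses only released keys. This answer is correct unless the query hits a node that was unreleased when the query was made.

In the modified run, the unreleased keys are independent of the current query. By (2), the probability of ever hitting one is at most
$$n^22^h\cdot2^{h+1}e^{-3b/8}=o(1),$$
because $h=\mathcal O(n^{1/3})$ and $b\ge cn^{2/3}$. Outside this event the two runs agree, and the root is hit only after all keys have been released. Let $\tau_i$ be the release time of the $i$-th leaf. ∎

The second lemma limits the progress in one batch.

**Lemma 8.** *Let $n\log n\le M\le n^2/\log^6n$ and $k=\lceil C_1M\log^2n/n\rceil$, where $C_1$ is a sufficiently large constant. Fix the keys and the seed of an $M$-bit method with at most $2^h$ batches. The probability that $(Z,Y)$ is good and some batch reaches $k$ distinct columns is $o(1)$.*

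*Proof.* Fix a batch number and an $M$-bit string, and run the batch from that string. By (6), a line query is answered by three measurements of $Y+A$ together with the values of $\varphi$ near the query point. For each fixed $Z$, the batch is therefore a measurement strategy of length $3N_0\le N$. Let $\mathcal T_Z$ be the set of its transcripts in which $k$ columns are reached.

If $\|Z\|\le3$, then $\|A\|\le10$. Apply Theorem 1 with $\lambda=4M$ and average over $Z$. The probability that $(Z,Y)$ is good and $k$ columns are reached is at most
$$e^{CM\log^2n}\,\mathbb E_Z\,\mathbb P_{\mathcal R}[\mathcal T_Z]+e^{-2M}. \tag{8}$$

The responder is blind, and $\varphi$ near a point depends only on the columns which that point reaches. In the run with $\mathcal R$, each query thus depends on $Z$ only through columns reached earlier.

List the first $k$ columns reached, together with the times at which they are first reached, breaking ties by index. There are at most $(d(N_0+1))^k$ lists. For a fixed list, compute each query using only the listed columns with earlier times. Each listed column is then independent of the query that must reach it. Successive conditioning and (2) give
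$$\mathbb E_Z\,\mathbb P_{\mathcal R}[\mathcal T_Z]\le\big(d(N_0+1)e^{-3d/8}\big)^k\le e^{-dk/4}.$$
For large $C_1$, expression (8) is at most $2e^{-2M}$. A union bound over the $2^M$ strings and $2^h$ batch numbers completes the proof. ∎

We can now prove the main result.

**Theorem 2.** *There are absolute constants $c,C,n_0>0$ with the following property. Suppose*
$$n\ge n_0,\qquad n\log n\le M\le\frac{n^2}{\log^6n},\qquad n\le T\le\exp(n^{1/3}).$$
*Suppose an $M$-bit method makes at most $N_{\mathrm{tot}}$ line queries and, for every $f\in\mathcal Q$, outputs a point with $\|\nabla f(x)\|\le\epsilon$ with probability at least $1/2$. Then*
$$N_{\mathrm{tot}}\ge\frac{c\,n^3\,T}{M\log^9n}.$$
*The bound holds even if success is required only for those $f\in\mathcal Q$ with $\|\nabla^2f\|\le n^{C\log n}\omega$. In particular, it holds on $\mathcal F$ and for methods that use only function values.*

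*Proof.* Let $\mu=134C_0\sqrt{\epsilon/L}$ and $\bar f(x)=67\epsilon\mu\,f(x/\mu)$, with $f$ from (6). Choose the largest $h$ such that $67\epsilon\mu C_02^h\le\Delta$. Then $cT\le2^h\le T$.

If $(Z,Y)$ is good, Lemma 5 shows that $\bar f\in\mathcal Q$, and (5) gives the stated Hessian bound. By Lemma 6, every $\epsilon$-stationary point of $\bar f$ hits the root after rescaling.

Take $k$ from Lemma 8. Since $k=\mathcal O(n/\log^4n)$ and $T\ge n$, we have $k\le d$ and $2^h/k\ge2$. Suppose that
$$N_{\mathrm{tot}}\le(2^h/k-1)N_0.$$
Then there are fewer than $2^h/k$ batches. Fix the seed. With probability $1-o(1)$, the pair $(Z,Y)$ is good, the conclusion of Lemma 7 holds, and no batch reaches $k$ columns.

Assume that the root is hit on this event. Some batch must then contain $k$ consecutive times $\tau_i$. The corresponding leaves have distinct columns, which is a contradiction.

Average over the seed and condition on goodness. Some fixed $\bar f\in\mathcal Q$ then has success probability below $1/2$. Hence
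$$N_{\mathrm{tot}}>\frac{2^hN_0}{2k}\ge\frac{c\,n^3T}{M\log^9n}.\qquad∎$$

**Remark 1.** QARSTA stores $\mathcal O(np)$ numbers. With polylogarithmically many bits per number, it needs $\widetilde\Omega(n^2T/p)$ evaluations in the range of Theorem 2. The same is true for any other choice of subspaces, models, or direction removal rule with the same storage.

**Remark 2.** If $L=\Delta=1$ and $\epsilon\le n^{-2C\log n}$, the hard functions also have $1$-Lipschitz gradients. In that normalization some smallness condition on $\epsilon$ is natural. Restarted accelerated gradient descent uses $\mathcal O(\epsilon^{-7/4})$ gradients and stores only $\mathcal O(n)$ numbers [13].

## 5 Upper bounds

We now compare Theorem 2 with methods assembled from known tools. Part (i) uses the block Hankel representation of an inverse from Eberly et al. [11]. Part (ii) is a simplified trust-region Newton-CG method [8, 16].

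**Theorem 3.** *Let $T\ge1$. In exact arithmetic, an $\epsilon$-stationary point can be found with probability one as follows.*

*(i) On $\mathcal Q$, for each $1\le p\le n$, with $\mathcal O(np)$ stored numbers and $\mathcal O(n^2+n^2T/p)$ line queries. For $p=n$, function values alone suffice.*

*(ii) On $\mathcal F$, with $\mathcal O(n)$ stored numbers and $\mathcal O(n^2T)$ line queries.*

*Proof.* A gradient costs $n$ line queries. By polarization, a Hessian–vector product costs $2n$.

(i) Since $f\in\mathcal Q$ is bounded below, $\nabla^2f(0)\succeq-\omega I$. Let $B$ be symmetric with $\|B-\nabla^2f(0)-3\omega I\|\le\omega$. Then $B\succeq\omega I$, and $\omega I\preceq B-\nabla^2f(x)\preceq5\omega I$ for all $x$. A step with $\|Bs+\nabla f(x)\|\le\epsilon/20$ satisfies
$$f(x+s)\le f(x)-\omega\|s\|^2+\frac{\epsilon\|s\|}{20},\qquad\|\nabla f(x+s)\|\le\frac{\epsilon}{20}+5\omega\|s\|.$$
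If $\|s\|\le\epsilon/(10\omega)$, output $x+s$. Otherwise $f$ decreases by at least $\epsilon^2/(200\omega)$. Thus $200T+1$ steps suffice.

For $p=n$, obtain $B$ from one simplex Hessian [7, Lemma 2] and obtain gradients from central differences, using a sufficiently small sampling radius.

For general $p$, take $B=\nabla^2f(0)+3\omega I+t\operatorname{diag}(1,\dots,n)$, with $t$ uniform on $[0,\omega/n]$. Split the coordinates into $p$ groups of size at most $k=\lceil n/p\rceil$. Let the columns of $U\in\mathbb R^{n\times p}$ be their indicator vectors, and put
$$V=[U\ \ BU\ \cdots\ B^{k-1}U].$$
Divide the block $B^iU$ by $t^i$ and let $t\to\infty$. The limit has rank $n$ by the Vandermonde determinant. Hence $V$ has rank $n$ for all but finitely many $t$.

The matrix $V^\top BV$ is determined by the blocks $U^\top B^iU$ for $1\le i<2k$. Compute and store these $\mathcal O(np)$ numbers once, using $\mathcal O(n)$ products.

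Given $g=\nabla f(x)$, compute $V^\top g$ with at most $k$ products. Solve the consistent semidefinite system $V^\top BVy=-V^\top g$ by conjugate gradients, which needs no queries. Then compute $s=Vy$ by Horner's rule with at most $k$ products. Since $V$ has rank $n$, we have $Bs=-g$. Each step therefore costs $\mathcal O(n^2/p)$ queries.

(ii) At $x$, run Steihaug's truncated conjugate gradient method, with zero tolerance, on
$$\nabla f(x)^\top s+\tfrac12s^\top\big(\nabla^2f(x)+\tfrac\omega2I\big)s,\qquad\|s\|\le\frac{\omega}{2L}.$$
Within $n$ products it returns either a stationary point of this model or a boundary point with nonpositive model value. In the first case, Taylor's theorem gives $\|\nabla f(x+s)\|\le3\epsilon/8$. In the second, it gives $f(x+s)\le f(x)-\omega^3/(24L^2)$. Thus $24T+1$ steps suffice. ∎

We do not claim that the Krylov computations in this proof are stable with short floating-point numbers. For bit-limited methods, the true cost may exceed the bound of Theorem 2.

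## 6 Conclusion

For objectives with Lipschitz Hessian, memory multiplied by evaluations per Newton-type step must be at least $n^3$, up to logarithmic factors. A subspace method with a bounded number of directions must therefore pay, in the worst case, for a full quadratic model at every step. On the nearly quadratic class $\mathcal Q$, retaining $p$ directions saves a factor of $p$ in exact arithmetic, and no bit-limited method with comparable storage saves substantially more.

Three questions remain open. The first is whether the quasi-polynomial scale of the mask can be made polynomial. The second is the exact dependence on $p$ for the whole class $\mathcal F$ when $p$ grows as a power of $n$. The third is whether the upper bounds can be attained in finite precision.

## References

1. D. Adil, B. Bullins, A. Sidford, and C. Zhang, *Balancing gradient and Hessian queries in non-convex optimization*, arXiv:2510.20786, 2025.
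2. A. Borodin and S. Cook, *A time-space tradeoff for sorting on a general sequential model of computation*, SIAM J. Comput., 11 (1982).
3. M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, COLT, 2020.
4. C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the oracle complexity of first-order and derivative-free algorithms for smooth nonconvex minimization*, SIAM J. Optim., 22 (2012).
5. C. Cartis and L. Roberts, *Scalable subspace methods for derivative-free nonlinear least-squares optimization*, Math. Program., 199 (2023).
6. C. Cartis and L. Roberts, *Randomized subspace derivative-free optimization with quadratic models and second-order convergence*, arXiv:2412.14431, 2024.
7. Y. Chen, W. Hare, and A. Wiebe, *$Q$-fully quadratic modeling and its application in a random subspace derivative-free method*, arXiv:2312.03169, 2023.
8. F. E. Curtis, D. P. Robinson, C. W. Royer, and S. J. Wright, *Trust-region Newton-CG with strong second-order complexity guarantees for nonconvex optimization*, SIAM J. Optim., 31 (2021).
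9. N. Doikov and G. N. Grapiglia, *First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians*, arXiv:2309.02412, 2023.
10. Y. Dorn et al., *Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems*, arXiv:2610.00345, 2026.
11. W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, and G. Villard, *Faster inversion and other black box matrix computations using efficient block projections*, ISSAC, 2007.
12. H. Flanders, *On spaces of linear transformations with bounded rank*, J. London Math. Soc., 37 (1962).
13. H. Li and Z. Lin, *Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity*, ICML, 2022.
14. A. Marsden, V. Sharan, A. Sidford, and G. Valiant, *Efficient convex optimization requires superlinear memory*, COLT, 2022.
15. M. Menart, A. Nikolov, and O. Shamir, *Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory*, arXiv:2607.24827, 2026.
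16. T. Steihaug, *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal., 20 (1983).
17. W. Wu et al., *Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension*, arXiv:2610.22208, 2026.
18. Y. Xia and X.-T. Yuan, *On global joint lower bounds in zeroth-order nonconvex optimization*, arXiv:2610.19652, 2026.
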